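\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gls}{\mathcal{G}_{LS}}

\begin{document}
\title{A Short Proof of the Characterization of Local Suboptimality in Two-Player Finitely Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Suboptimality: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
A subgame-perfect equilibrium of a finitely repeated game may prescribe play that is not a Nash equilibrium of the stage game. Yang and Rinard determined the finite two-player stage games for which this can happen, when payoffs are undiscounted and realized actions are observed. With mixed strategies allowed, it happens for some horizon if and only if there is a non-equilibrium profile at which every player with a unique equilibrium payoff best responds. We give a short, self-contained proof. The difficult case, originally handled by several constructions with tuned mixing probabilities, is settled by one rule: reward a player whenever the first outcome is not a pure Nash equilibrium. The resulting one-shot game has no equilibrium in common with the stage game, so any of its equilibria can serve as the first round. We also include proofs for the two variants in which one or both players are restricted to pure strategies.
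\end{abstract}

\section{Introduction}

A rational player in a repeated game may give up payoff in one round for the sake of later rounds. Yang and Rinard~\cite{YR} speak of \emph{local suboptimality} when a subgame-perfect equilibrium (SPE) of the $T$-fold repetition $G(T)$ prescribes, after some history, a profile that is not a Nash equilibrium (NE) of the stage game $G$. Backward induction rules this out if each player has a unique NE payoff. Going beyond this classical observation, they answered the following question.

\begin{question}\label{q:main}
For which finite two-player games $G$ does local suboptimality occur in some SPE of some $G(T)$?
\end{question}

Most of their proof for mixed strategies concerns one situation: player~1 has several NE payoffs, player~2 has only one, and the non-equilibrium play requires player~1 to randomize. Only realized actions are observed, so later play must make player~1 exactly indifferent among the actions used.

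In~\cite{YR} this indifference is arranged by hand. If player~2 has tied best responses to some row, a segment of stage equilibria serves as an adjustable lottery, with one parameter for each action of player~1 in the support. If there are no ties, a four-part structural lemma and a crossing argument produce a segment of non-equilibrium profiles. Two more constructions follow, one of which needs another intermediate value argument.

We avoid all of these constructions by choosing the later play first. Player~1 receives a fixed bonus whenever the first outcome is not a pure NE. Comparing two rows shows that no NE of $G$ survives this bonus. The game with the bonus still has an equilibrium, and that equilibrium is the first round we need. There is no indifference equation to solve, and ties play no role. The only outside result we use is the existence of a mixed NE in every finite game~\cite{Nash}, which~\cite{YR} also uses.

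\subsection{Summary of Results}

\subsubsection{Sufficient and Necessary Conditions for 2-Player Games}
Our contribution is a new proof of the answer to Question~\ref{q:main} when both players may mix (Theorem~\ref{thm:general}). It uses four elementary lemmas, each proved here in a few lines. For completeness we also treat the cases where neither player may mix (Theorem~\ref{thm:pure}) and where only one may (Theorem~\ref{thm:mp}). Those two arguments are condensed versions of the original ones. The three theorems are Theorems~1--3 of~\cite{YR}, with no added hypotheses.

\subsubsection{Horizon and Computational Aspects}
For two players who may both mix, the proof gives one formula for a sufficient horizon (Corollary~\ref{cor:T}). It also shows that, once we know which players have a unique NE payoff, the condition can be tested by a linear number of payoff comparisons, without the linear programs of~\cite{YR} (Section~\ref{sec:comp}).

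\section{The Model}

We use the model of~\cite{YR}. The stage game $G$ has finite action sets $A_1$ (rows) and $A_2$ (columns). Elements of $A=A_1\times A_2$ are \emph{outcomes}. The payoffs $u_i:A\to\mathbb{R}$ extend to mixed profiles $\sigma=(\sigma_1,\sigma_2)$ by expectation, and $\supp\sigma=\supp\sigma_1\times\supp\sigma_2$.

In $G(T)$ the game is played $T$ times and payoffs are added. A strategy profile $\mu$ assigns a stage profile $\mu(h)$ to each history $h$ of fewer than $T$ outcomes. It is an SPE if it induces an NE after every history. There is no public randomization.

Each player is either allowed to mix or restricted to pure strategies, in both $G$ and $G(T)$. All profiles and equilibria are understood to respect the restriction in force. Let $\Nash(G)$ be the set of NEs of $G$, let $N\subseteq A$ be the set of pure NEs, and let $V_i=\{u_i(\sigma):\sigma\in\Nash(G)\}$.

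\begin{definition}[Local suboptimality]
We write $G\in\gls$ if $\mu(h)\notin\Nash(G)$ for some $T$, some SPE $\mu$ of $G(T)$, and some history $h$.
\end{definition}

\begin{definition}[Witness]\label{def:witness}
A stage profile $\sigma$ is a \emph{witness} if one of the following holds:
\begin{enumerate}
\item $|V_1|>1$, $|V_2|>1$, and $\sigma\notin\Nash(G)$;
\item $|V_1|>1$, $|V_2|=1$, and at $\sigma$ player~2 best responds but player~1 does not;
\item $|V_1|=1$, $|V_2|>1$, and at $\sigma$ player~1 best responds but player~2 does not.
\end{enumerate}
\end{definition}

If mixing is restricted, $\Nash(G)$ may be empty. Then there is no witness, and there is no SPE because the last round has no equilibrium. The theorems below hold trivially in that case, so we assume $\Nash(G)\neq\emptyset$.

Call player~$i$ \emph{rigid} if $|V_i|=1$ and \emph{flexible} if $|V_i|>1$. In these terms, \emph{a witness is a profile outside $\Nash(G)$ at which every rigid player best responds}.

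Let $\delta_i$ be the largest amount by which player~$i$ can change $u_i$ by changing only their own action. For each flexible player~$i$, fix $\alpha^i,\beta^i\in\Nash(G)$ and a positive integer $k_i$ such that
\begin{equation}\label{eq:M}
M_i:=k_i\bigl(u_i(\alpha^i)-u_i(\beta^i)\bigr)>\delta_i .
\end{equation}

All the equilibria we construct have the same form. A \emph{plan} of length $k$ assigns to each first-round outcome $a$ a sequence of $k$ NEs of $G$, to be played in order whatever happens afterwards. Let $w_i(a)$ be player~$i$'s total payoff from this sequence, and let $G^w$ be the one-shot game with payoffs $u_i+w_i$. If player~$i$ is rigid, $w_i$ is constant.

\begin{lemma}\label{lem:plan}
Given a plan of length $k$ and an NE $\tau$ of $G^w$, playing $\tau$ and then following the plan is an SPE of $G(k+1)$. In particular, if $\tau\notin\Nash(G)$, then $G\in\gls$.
\end{lemma}

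\begin{proof}
After the first round, each player best responds in every round and cannot influence the opponent's later play, so no deviation gains. A deviation in the whole game therefore earns at most what its first-round strategy earns in $G^w$, where $\tau$ is an NE. \qed
\end{proof}

\section{Motivating Example}

We illustrate the bonus on a game from~\cite[Table~6]{YR}, shown on the left.
\[
\begin{array}{c|cc}
 & a_2 & b_2\\ \hline
a_1 & (3,2) & (1,1)\\
b_1 & (3,2) & (2,2)\\
c_1 & (1,1) & (2,2)
\end{array}
\qquad\qquad
\begin{array}{c|cc}
 & a_2 & b_2\\ \hline
a_1 & (3,2) & (\mathbf{4},1)\\
b_1 & (3,2) & (2,2)\\
c_1 & (\mathbf{4},1) & (2,2)
\end{array}
\]
Here $V_1=[2,3]$ and $V_2=\{2\}$. Every outcome at which player~2 best responds is an NE, so there is no pure witness.

Let the players repeat $(b_1,a_2)$ three times after a first outcome outside $N$, and $(b_1,b_2)$ three times otherwise. Up to additive constants, $G^w$ is the game on the right. It has the NE $(\frac12a_1+\frac12c_1,\ \frac23a_2+\frac13b_2)$, at which the rows earn $\frac{10}3,\frac83,\frac{10}3$. In $G$ the same rows earn $\frac73,\frac83,\frac43$, so this profile is not an NE of $G$. Thus local suboptimality occurs in $G(4)$. Section~\ref{sec:general} shows that we did not need to compute the equilibrium: any NE of the right-hand game would have worked.

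\section{The Pure Strategy Case}

\begin{theorem}[2-player, pure strategies; Yang and Rinard]\label{thm:pure}
Suppose neither player may mix. Then $G\in\gls$ if and only if $G$ has a witness.
\end{theorem}

The two lemmas behind this theorem hold whichever players are allowed to mix.

\begin{lemma}\label{lem:last}
Let $\mu$ be an SPE of $G(T)$, and let $h$ be a longest history with $\mu(h)\notin\Nash(G)$. Then $\mu(h)$ is a witness.
\end{lemma}

\begin{proof}
At all longer histories $\mu$ prescribes NEs of $G$. A rigid player's expected payoff from the later rounds is therefore independent of the outcome of the round at $h$. So that player must best respond at $\mu(h)$. \qed
\end{proof}

\begin{lemma}\label{lem:trigger}
If $G$ has a witness $\sigma$ in which every flexible player uses a pure action, then $G\in\gls$.
\end{lemma}

\begin{proof}
Use a plan with one block of $k_i$ rounds for each flexible player~$i$. The block repeats $\alpha^i$ if player~$i$ took the action prescribed by $\sigma$ in the first round, and repeats $\beta^i$ otherwise. A flexible player~$i$ who deviates from $\sigma$ gains at most $\delta_i$, loses $M_i>\delta_i$ in their own block, and affects no other block. A rigid player already best responds and has constant $w_i$. Hence $\sigma$ is an NE of $G^w$, and Lemma~\ref{lem:plan} applies. \qed
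\end{proof}

\begin{proof}[of Theorem~\ref{thm:pure}]
Lemma~\ref{lem:last} gives necessity. Every witness is pure, so Lemma~\ref{lem:trigger} gives sufficiency. \qed
\end{proof}

\section{The General Case}\label{sec:general}

We now come to the main theorem.

\begin{theorem}[2-player, general case; Yang and Rinard]\label{thm:general}
Let $G$ be a finite two-player game in which both players may mix. Local suboptimality occurs in some SPE of some $G(T)$ if and only if $G$ has a witness, that is, a mixed profile satisfying one of conditions 1--3 of Definition~\ref{def:witness}.
\end{theorem}

We need one averaging observation.

\begin{lemma}\label{lem:avg}
If $\supp\sigma\subseteq N$, then $\sigma\in\Nash(G)$.
\end{lemma}

\begin{proof}
Each row in $\supp\sigma_1$ is a best response to each column in $\supp\sigma_2$, and hence to $\sigma_2$. The same holds with the players exchanged. \qed
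\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
Necessity is Lemma~\ref{lem:last}. For sufficiency, let $\sigma$ be a witness. By Lemma~\ref{lem:trigger} we may assume that there is no pure witness.

By Lemma~\ref{lem:avg}, $\supp\sigma$ contains an outcome outside $N$. If both players were flexible, that outcome would be a pure witness. If both were rigid, there would be no witness at all. So by symmetry we may assume that player~1 is flexible and $V_2=\{v\}$.

\medskip\noindent
\textbf{Step 1: $u_2=v$ on $N$, and $u_2<v$ outside $N$.}
Since there is no pure witness, $N$ is exactly the set of outcomes at which $u_2$ attains its row maximum. These outcomes are NEs, so every row maximum equals $v$.

\medskip\noindent
\textbf{Step 2: every column contains an outcome outside $N$.}
Player~2 best responds at $\sigma$, and $\supp\sigma\not\subseteq N$. By Step~1, every column $y$ satisfies
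\[
u_2(\sigma_1,y)\le u_2(\sigma)<v ,
\]
so it cannot lie entirely in $N$.

\medskip\noindent
\textbf{Step 3: reward the outcomes outside $N$.}
Take the plan of length $k_1$ that repeats $\alpha^1$ after an outcome outside $N$ and repeats $\beta^1$ after an outcome in $N$. Up to additive constants, $G^w$ is $G$ with a bonus $M_1$ paid to player~1 outside $N$. By Nash's theorem, $G^w$ has an NE $\tau$. By Lemma~\ref{lem:plan}, it suffices to show that $\tau\notin\Nash(G)$.

Suppose $\tau\in\Nash(G)$. Then $u_2(\tau)=v$, so $\supp\tau\subseteq N$ by Step~1. Choose $(x,y_0)\in\supp\tau$ and, by Step~2, a row $x'$ with $(x',y_0)\notin N$. Compare $x'$ with $x$ in $G^w$ against any column $y\in\supp\tau_2$, recalling that $(x,y)\in N$.
\begin{itemize}
\item If $(x',y)\in N$, both rows are best responses to $y$ in $G$ and neither earns the bonus, so they tie.
\item If $(x',y)\notin N$, switching to $x'$ loses at most $\delta_1$ in $G$ and earns the bonus $M_1>\delta_1$, so $x'$ is strictly better.
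\end{itemize}
The second alternative occurs at $y_0$. Hence $x'$ is strictly better than $x$ against $\tau_2$ in $G^w$. This is impossible, since $\tau$ is an NE of $G^w$ and $x\in\supp\tau_1$. \qed
\end{proof}

Counting rounds gives a horizon that does not depend on the choice of witness.

\begin{corollary}\label{cor:T}
Suppose both players may mix and $G$ has a witness. Then $G(T)$ has an SPE whose first-round profile is not in $\Nash(G)$ whenever
\[
T\ \ge\ 1+\sum_{i:\,|V_i|>1}\left(\left\lfloor\frac{\delta_i}{\max V_i-\min V_i}\right\rfloor+1\right).
\]
\end{corollary}

\begin{proof}
Since $\Nash(G)$ is compact, we can take $\alpha^i$ and $\beta^i$ to attain $\max V_i$ and $\min V_i$. The summand for player~$i$ is then a valid $k_i$ in~\eqref{eq:M}. The plans in Lemma~\ref{lem:trigger} and Step~3 have length $\sum_i k_i$, the sum being over flexible players. Appending copies of a fixed NE lengthens a plan and only adds constants to $w_1$ and $w_2$. \qed
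\end{proof}

The bounds in~\cite[Corollary~2]{YR} depend on the case and on the chosen profile, and they can be smaller for particular games.

\section{The Pure Strategy Against Mixed Strategy Case}

If player~2 may not mix, Nash's theorem is no longer available in Step~3, and an arithmetic condition appears. Let $\Lambda$ be the set of finite sums of differences $v-v'$ with $v,v'\in V_1$. It is an additive group.

\begin{theorem}[2-player, pure against mixed; Yang and Rinard]\label{thm:mp}
Suppose only player~1 may mix. Then $G\in\gls$ if and only if $G$ has a witness $(\sigma_1,y)$ which, in the case $|V_1|>1$ and $|V_2|=1$, also satisfies
\begin{equation}\label{eq:group}
u_1(x,y)-u_1(x',y)\in\Lambda\qquad\text{for all }x,x'\in\supp\sigma_1 .
\end{equation}
\end{theorem}

In~\cite{YR}, condition~\eqref{eq:group} is required for some $x$ and all $x'$. The two forms are equivalent because $\Lambda$ is a group.

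\begin{proof}
Lemma~\ref{lem:last} shows that a witness is necessary. If player~1 is rigid, Lemma~\ref{lem:trigger} applies to any witness. If both players are flexible, any witness yields a pure one by Lemma~\ref{lem:avg}, and Lemma~\ref{lem:trigger} applies again. It remains to treat a flexible player~1 and a rigid player~2.

For sufficiency, let $S=\supp\sigma_1$ and fix $x^*\in S$. For each $x\in S$, write $u_1(x^*,y)-u_1(x,y)$ as a finite sum of terms $u_1(\alpha)-u_1(\beta)$ with $\alpha,\beta\in\Nash(G)$. Give each term its own round, in which $\alpha$ is played if player~1's first action was $x$, and $\beta$ otherwise. Add $k_1$ rounds of $\alpha^1$ if the first action was in $S$, and of $\beta^1$ otherwise. Let $C$ be player~1's total from the ``otherwise'' options of all these rounds. Against $y$ in $G^w$, each row in $S$ earns $u_1(x^*,y)+C+M_1$. Each row $x\notin S$ earns the smaller amount $u_1(x,y)+C$. Player~2 is rigid and best responds, so the witness is an NE of $G^w$, and Lemma~\ref{lem:plan} applies.

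For necessity, take $\mu$ and $h$ as in Lemma~\ref{lem:last}. Let $U(g)$ be player~1's expected payoff from the rounds after history $g$. If $\mu(g)=(\sigma_1,y)$, subgame perfection gives
\begin{equation}\label{eq:indiff}
U(g)=u_1(x,y)+U\bigl(g,(x,y)\bigr)\qquad\text{for all }x\in\supp\sigma_1 .
\end{equation}
Fix $v\in V_1$. If $g$ is longer than $h$, then $\mu(g)\in\Nash(G)$, so the term $u_1(x,y)$ in~\eqref{eq:indiff} lies in $V_1\subseteq v+\Lambda$. Induction on the number $m\ge0$ of remaining rounds shows that $U(g)\in mv+\Lambda$ for every $g$ longer than $h$. Subtracting two instances of~\eqref{eq:indiff} at $g=h$ now gives~\eqref{eq:group} for the witness $\mu(h)$. \qed
\end{proof}

\section{Computational Aspects}\label{sec:comp}

Let both players mix. The algorithm of~\cite[Section~8]{YR} first determines which players are rigid. If exactly one is, it then searches for a witness by solving up to $|A_1||A_2|$ linear programs. The proof of Theorem~\ref{thm:general} makes these programs unnecessary.

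\begin{corollary}\label{cor:test}
Suppose both players may mix, $|V_1|>1$ and $|V_2|=1$. Then $G\in\gls$ if and only if there is a pure witness or no column is a best response to every row.
\end{corollary}

\begin{proof}
A pure witness suffices by Lemma~\ref{lem:trigger}, so assume there is none. Then Step~1 applies, and a column is a best response to every row exactly when it lies entirely in $N$. If $G\in\gls$, there is a witness, and Step~2 excludes such a column. Conversely, if there is no such column, Step~3 gives $G\in\gls$, since it uses only the conclusions of Steps~1 and~2. \qed
\end{proof}

Both conditions can be checked from the column maxima of $u_1$ and the row maxima of $u_2$ with $O(|A_1||A_2|)$ comparisons. The same is true of the condition $N\neq A$, which decides the case of two flexible players. With two rigid players, $G\notin\gls$. We do not improve the first step of the algorithm, which decides who is rigid.

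\section{Related Work}

The closest work is that of Yang and Rinard~\cite{YR}; see also Yang's thesis~\cite{Yang}. We know of no other proof of their characterization. Several of our preliminary arguments come from their paper. Lemma~\ref{lem:last} is the argument for their $n$-player necessary condition, which also describes witnesses through the players with a unique NE payoff. Lemma~\ref{lem:trigger} is their pure strategy construction, and Lemma~\ref{lem:avg} is a form of their Lemma~1. The observation in Step~1 appears in their Lemma~2, under an additional hypothesis excluding ties. The new part is Steps~2 and~3, which replace cases (b) and (c) of their proof. Step~3 uses the fact that one player controls the whole choice of row, and we make no claim about their open problem for $n$ players.

The use of several stage equilibria as rewards and threats in finitely repeated games goes back to Beno\^it and Krishna~\cite{BK} and Friedman~\cite{Friedman}. Lemma~\ref{lem:plan} is an elementary instance of the standard decomposition into current play and continuation payoffs; see Abreu, Pearce and Stacchetti~\cite{APS}. Gossner~\cite{Gossner} proves a finite-horizon Folk Theorem with unobservable mixing by passing through games with terminal payoffs, which is a precedent for fixing rewards first and then reasoning about the equilibria they induce. Under a plan, a rigid player behaves like a short-run player in Fudenberg, Kreps and Maskin~\cite{FKM}, where unobservable mixing also matters. These papers are mainly concerned with which payoffs can be sustained, whereas Question~\ref{q:main} asks whether any play outside $\Nash(G)$ can be sustained.

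\end{document}
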